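\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of symmetry-breaking in a one-dimensional, two-choice LQG mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the min-Linear Quadratic Gaussian (LQG) mean-field game, noisy agents steer toward one of several destinations and pay a penalty, of strength $q$, for straying from the population mean. We consider identical agents on the line, with a positive drift coefficient, two symmetric destinations and a standard Gaussian initial density. For this model, Rezaei Lori and Grover proved that the even split is an unstable fixed point of the scalar self-consistency map for all large $q$, so that asymmetric equilibria exist. We give a short proof of their theorem. A single change of measure to an Ornstein--Uhlenbeck process puts the map in closed form. Dominated convergence then shows that its slope at the even split is asymptotic to an explicit positive multiple of $q^{1/4}$. No linearized partial differential equation or density estimate is needed. In the same setting, the formula also shows that there is exactly one equilibrium up to a critical value of $q$, and exactly three beyond it.
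\end{abstract}

\section{Introduction}

A group that faces two equally good options can remain divided, or it can settle on one of them. Which of these happens often depends on how much its members value agreement. In the static choice model of \citet{brock2001}, and in the honeybee-inspired network dynamics of \citet{gray2018}, a strong enough social interaction destabilizes the divided state and creates two biased ones. Mean-field games (MFGs), due to \citet{huang2006} and \citet{lasry2007}, allow the same question to be posed for a continuum of agents who plan over time.

The min-LQG game of \citet{salhab2019} is a model of this kind. Those authors solved the individual control problem by a Hopf--Cole transformation and identified the equilibria with the fixed points of a finite-dimensional map. With two destinations and identical agents, this is a scalar map $G(v;q)$. It takes an anticipated share $v$ of agents choosing the first destination to the share that actually chooses it. The parameter $q$ measures the social effect.

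For the symmetric one-dimensional game, \citet{lori2026} proved that $G'(1/2;q)>1$ for all large $q$, where the prime denotes $\partial_v$. Theirs is the only earlier proof known to us. It establishes Fr\'echet differentiability of the Fokker--Planck solution map and writes $G'(1/2;q)$ as a space-time integral by means of an adjoint equation. The three factors of the integrand are then bounded in a shrinking window, using Duhamel's formula, the Nash inequality and Aronson's estimates. The outcome is a lower bound of order $q^{1/4}$.

Our approach is to compute $G$ first and to differentiate afterwards. The anticipated mean $X$ satisfies $\ddot X=a^2X$, where $a$ is the drift coefficient. Because of this, the optimally controlled agent is an Ornstein--Uhlenbeck process centered at $X$, reweighted by a function of its final position. The share $v$ enters the final distribution only through an exponential tilt, and the theorem reduces to the fact that this tilt grows with $q$. We obtain the exact asymptotics of $G'(1/2;q)$. A further short argument, which the main proof does not need, establishes the bifurcation diagram that \citet{lori2026} computed numerically. Throughout, stability refers to iteration of $G$, and not to the time evolution of the game.

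The reweighting principle is classical. It is the logarithmic transformation of \citet{fleming1978}, in the path-measure form found in \citet{daipra1991} and \citet{kappen2005}; see \citet{ullmo2019} for the Hopf--Cole transformation in MFGs. The hyperbolic coefficients below are those of Mehler's kernel, which \citet{teter2024} use for control with a quadratic state cost. Also, \citet[Lemma 5.3]{lori2026} observed that at the symmetric equilibrium the explicit choice weight of \citet{salhab2019} solves the backward Kolmogorov equation, and so is a choice probability. What we add is the evaluation of this probability for every $v$, and its consequences.

Section \ref{sec:model} defines the game and states the results that we quote. Section \ref{sec:G} derives the closed form of $G$, and Section \ref{sec:lin} differentiates it. Section \ref{sec:stab} contains the main theorem and the count of equilibria.

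\section{The two-choice min-LQG game}\label{sec:model}

A representative agent has the scalar dynamics $dx=(ax+bu)\,dt+\sigma\,dw$, where $x(0)$ has density $f_0$ and is independent of the Brownian motion $w$. Given the mean trajectory $X(t)$ of the population, the agent minimizes
\[
\mathbb E\Big[\int_0^T\Big(\frac q2(x-X)^2+\frac r2u^2\Big)dt+\min_{j=1,2}\frac C2\big(x(T)-y_j\big)^2\Big].
\]
The following assumptions are in force throughout:
\begin{equation}\label{eq:ass}
a,b,r,C,\sigma,T>0,\qquad q\ge0,\qquad y_2=-y_1=\ell>0,\qquad f_0(\xi)=(2\pi)^{-1/2}e^{-\xi^2/2}.
\end{equation}
This is the setting of \citet{lori2026}, except that we do not require their condition $C>ar/b^2$. We write $\beta=b^2/r$.

\subsection{The best response and the scalar map}

For $v\in[0,1]$, the anticipated mean is $X(t)=\big(vy_1+(1-v)y_2\big)R_2(t)=(1-2v)\ell R_2(t)$, where
\begin{equation}\label{eq:R}
\dot R_2-mR_2=\beta C\exp\Big(\int_t^Tm(\tau)\,d\tau\Big),\qquad R_2(0)=0.
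\end{equation}
Here $m=a-\beta p_m$, and $p_m$ solves $\dot p_m=\beta p_m^2-2ap_m$ with $p_m(T)=C$.

We quote from \citet[Theorems 1 and 2]{salhab2019} only the regularity of the best response, which is part of the construction of $G$. The value function $V$ lies in $C^{1,2}([0,T)\times\R)\cap C([0,T]\times\R)$ and solves the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
V_t+\frac{\sigma^2}2V_{xx}+axV_x-\frac\beta2V_x^2+\frac q2(x-X)^2=0,\qquad V(T,x)=\frac C2(|x|-\ell)^2 .
\end{equation}
The optimal feedback is $u^*=-(b/r)V_x$ for $t<T$, with $u^*(T,\cdot)=0$. It satisfies $|u^*(t,x)|\le L(1+|x|)$ for a constant $L$, which may depend on $q$ and $v$.

Let $x(\cdot)$ be the state under this feedback, and $f$ its density, which solves the Fokker--Planck equation with drift $ax+bu^*$. The self-consistency map is
\[
G(v;q)=\int_{-\infty}^0f(T,x)\,dx=\Prob\big(x(T)<0\big).
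\]
Its fixed points are in one-to-one correspondence with the MFG equilibria \citep[Theorem 5]{salhab2019}.

\subsection{Change of measure}

The other result that we quote is Girsanov's theorem for drifts of linear growth \citep[Corollary 3.5.16, Propositions 5.3.6 and 5.3.10]{karatzas1991}. Let $\mu$ and $\mu^0$ be Borel functions on $[0,T]\times\R$, each bounded by a multiple of $1+|x|$. The diffusions with these drifts, noise $\sigma\,dw$ and a common starting point $\xi$ exist and are unique in law. Their laws $\Prob_\xi$ and $\Prob^0_\xi$ on $C([0,T])$ are equivalent, and
\begin{equation}\label{eq:gir}
\sigma^2\log\frac{d\Prob_\xi}{d\Prob^0_\xi}=\int_0^T(\mu-\mu^0)\,\sigma\,dw-\frac12\int_0^T(\mu-\mu^0)^2\,dt .
\end{equation}
The integrands are evaluated along the path, and $w$ is the Brownian motion that drives the path under $\Prob^0_\xi$.

\section{A closed form for the scalar map $G$}\label{sec:G}

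Set $k=\beta C\ell$ and
\[
\Delta=\sqrt{a^2+\beta q},\qquad A=\Delta\coth(\Delta T)-a+\beta C,\qquad B=\frac{\Delta}{\sinh(\Delta T)} .
\]
As $q$ increases, $A$ strictly increases and $B$ decreases. At $q=0$, the value of $A$ is $A_0=a\coth(aT)-a+\beta C>0$. The map will depend on the data only through the three numbers
\begin{equation}\label{eq:par}
c=\frac{k}{\sigma\sqrt A},\qquad \kappa=\frac{B}{\sigma\sqrt A},\qquad \lambda=c\Big(\frac A{A_0}-1\Big).
\end{equation}
Finally, define
\[
M(s)=\int_0^\infty e^{sz-z^2/2}\,dz,\qquad Z_c(\theta)=M(c+\theta)+M(c-\theta),\qquad H_c(\theta)=\frac{M(c+\theta)}{Z_c(\theta)} .
\]
Thus $H_c(\theta)$ is the probability of $\{z>0\}$ under the density proportional to $\exp(-z^2/2+c|z|+\theta z)$.

\begin{theorem}\label{th:formula}
Under \eqref{eq:ass}, for every $v\in[0,1]$,
\begin{equation}\label{eq:G}
G(v;q)=\int_\R H_c\big(\lambda(2v-1)-\kappa\xi\big)f_0(\xi)\,d\xi .
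\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: The anticipated mean.}
The equation for $p_m$ gives $\dot m=a^2-m^2$. The operator $\frac{d}{dt}+m$ annihilates the right side of \eqref{eq:R}, and applying it to the left side gives $\ddot R_2=a^2R_2$. Hence $R_2$ is a multiple of $\sinh(at)$, and \eqref{eq:R} at $t=T$ reads $A_0R_2(T)=\beta C$. Therefore
\begin{equation}\label{eq:X}
\ddot X=a^2X,\qquad X(0)=0,\qquad \dot X(T)=a\coth(aT)X(T),\qquad X(T)=(1-2v)\frac{k}{A_0}.
\end{equation}

\medskip\noindent\textbf{Step 2: An Ornstein--Uhlenbeck reference drift.}
Let
\[
\phi=\frac a2x^2-\beta V,\qquad \phi^0=-\frac\Delta2x^2+(\dot X+\Delta X)x .
\]
Then $\phi_x=ax+bu^*$ is the optimal drift, and $\phi^0_x=\dot X-\Delta(x-X)$. Write $\mathcal N\psi=\psi_t+\frac{\sigma^2}2\psi_{xx}+\frac12\psi_x^2$. From \eqref{eq:HJB} and by direct differentiation, respectively,
\begin{align*}
\mathcal N\phi&=\frac{\Delta^2}2x^2-\beta qXx+\frac{\beta q}2X^2+\frac{\sigma^2a}2,\\
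\mathcal N\phi^0&=\frac{\Delta^2}2x^2+(\ddot X-\Delta^2X)x+\frac12(\dot X+\Delta X)^2-\frac{\sigma^2\Delta}2 .
\end{align*}
By \eqref{eq:X}, $\ddot X-\Delta^2X=-\beta qX$. So $g=\mathcal N\phi-\mathcal N\phi^0$ is a continuous function of $t$ alone. In terms of $\chi=\phi-\phi^0$, this says
\begin{equation}\label{eq:chi}
\chi_t+\frac{\sigma^2}2\chi_{xx}+\phi^0_x\chi_x=g(t)-\frac12\chi_x^2\qquad(t<T).
\end{equation}

\medskip\noindent\textbf{Step 3: The likelihood ratio.}
Fix the starting point $\xi$, and take $\mu=\phi_x$ and $\mu^0=\phi^0_x$ in \eqref{eq:gir}. Under $\Prob^0_\xi$, It\^o's formula and \eqref{eq:chi} give
\[
d\chi(t,x(t))=\Big(g-\frac12\chi_x^2\Big)dt+\chi_x\,\sigma\,dw\qquad(t<T).
\]
We may integrate up to $T$, because $\chi$ is continuous there and $\chi_x$ is bounded along each path. Comparison with \eqref{eq:gir} yields
\[
\sigma^2\log\frac{d\Prob_\xi}{d\Prob^0_\xi}=\chi(T,x(T))-\chi(0,\xi)-\int_0^Tg\,dt .
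\]
Only the first term on the right is random. Hence the density of $x(T)$ under $\Prob_\xi$ is proportional to $e^{\chi(T,y)/\sigma^2}$ times its density under $\Prob^0_\xi$.

\medskip\noindent\textbf{Step 4: The final distribution.}
Put $D=\Delta\coth(\Delta T)$, so that $\Delta+D=2\Delta/(1-e^{-2\Delta T})=Be^{\Delta T}$. Under $\Prob^0_\xi$, the process $x-X$ is an Ornstein--Uhlenbeck process with rate $\Delta$, started at $\xi$. So $x(T)$ is Gaussian, with mean $X(T)+e^{-\Delta T}\xi$ and variance $\sigma^2/(\Delta+D)$. By Step 3, its density under $\Prob_\xi$ is proportional to $e^{S(y)/\sigma^2}$, where
\begin{align*}
S(y)&=-\frac{\Delta+D}2\big(y-X(T)-e^{-\Delta T}\xi\big)^2+\frac{a+\Delta}2y^2-\frac{\beta C}2(|y|-\ell)^2-\big(\dot X(T)+\Delta X(T)\big)y\\
&=-\frac A2y^2+k|y|+\big(B\xi+DX(T)-\dot X(T)\big)y+\text{const}.
\end{align*}
By \eqref{eq:X}, $DX(T)-\dot X(T)=(A-A_0)X(T)=-(2v-1)k(A/A_0-1)$. The substitution $y=-\sigma z/\sqrt A$ therefore turns $S/\sigma^2$ into
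\[
-\frac{z^2}2+c|z|+\theta z+\text{const},\qquad \theta=\lambda(2v-1)-\kappa\xi .
\]
Thus $\Prob_\xi(x(T)<0)=H_c(\theta)$. Averaging over $\xi$ gives \eqref{eq:G}.
\end{proof}

Since $H_c(-\theta)=1-H_c(\theta)$ and $f_0$ is even, \eqref{eq:G} gives
\begin{equation}\label{eq:odd}
G(1-v;q)=1-G(v;q),\qquad 0<G(v;q)<1 .
\end{equation}
In particular, $v^*=1/2$ is a fixed point for every $q$.

\section{The linearized map}\label{sec:lin}

Integrating $\partial_z e^{sz-z^2/2}$ over $(0,\infty)$ shows that $M'(s)=1+sM(s)$. With $M_\pm=M(c\pm\theta)$, the quotient rule gives
\begin{equation}\label{eq:h}
h_c(\theta):=H_c'(\theta)=\frac{M_++M_-+2cM_+M_-}{Z_c(\theta)^2}=\frac1{Z_c(\theta)}+2cH_c(\theta)\big(1-H_c(\theta)\big).
\end{equation}
This function is even in $\theta$ and jointly continuous in $(c,\theta)$. For $c\ge0$ we have
\begin{equation}\label{eq:Z}
Z_c(\theta)=2\int_0^\infty\cosh(\theta z)\,e^{cz-z^2/2}\,dz\ \ge\ Z_0(0)=\sqrt{2\pi},
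\end{equation}
and hence
\begin{equation}\label{eq:hb}
0<h_c(\theta)\le\frac1{\sqrt{2\pi}}+\frac c2,\qquad h_0(0)=\frac1{\sqrt{2\pi}} .
\end{equation}
This bound allows us to differentiate \eqref{eq:G} under the integral sign:
\begin{equation}\label{eq:dG}
G'(v;q)=2\lambda\int_\R h_c\big(\lambda(2v-1)-\kappa\xi\big)f_0(\xi)\,d\xi .
\end{equation}
By dominated convergence, $G$ and $G'$ are jointly continuous in $(v,q)$.

\section{Loss of stability, and emergence of asymmetric equilibria}\label{sec:stab}

At $q=0$ we have $\lambda=0$, so $G'(v^*;0)=0$, and $v^*$ is stable for small $q$. The main result concerns large $q$. Its last assertion is Theorem 5.1 of \citet{lori2026}.

\begin{theorem}\label{th:main}
Under \eqref{eq:ass},
\[
\lim_{q\to\infty}\frac{G'(v^*;q)}{(\beta q)^{1/4}}=\sqrt{\frac2\pi}\,\frac{k}{\sigma A_0}>0 .
\]
In particular, there is $q_0>0$ such that $G'(v^*;q)>1$ for all $q>q_0$.
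\end{theorem}

\begin{proof}
As $q\to\infty$, we have $A\sim\Delta\sim\sqrt{\beta q}$ and $B\to0$. By \eqref{eq:par},
\[
c\to0,\qquad\kappa\to0,\qquad\lambda\sim\frac{k}{\sigma A_0}(\beta q)^{1/4}.
\]
By \eqref{eq:dG}, \eqref{eq:hb} and dominated convergence,
\[
\frac{G'(v^*;q)}{2\lambda}=\int_\R h_c(\kappa\xi)f_0(\xi)\,d\xi\ \longrightarrow\ h_0(0)=\frac1{\sqrt{2\pi}} .\qedhere
\]
\end{proof}

\subsection{Asymmetric fixed points}

The multiplicity of equilibria now follows by the same intermediate value argument as in \citet{lori2026}.

\begin{theorem}\label{th:two}
Under \eqref{eq:ass}, for $q>q_0$ the map $G$ has fixed points $v_+\in(1/2,1)$ and $v_-=1-v_+$, besides $v^*$.
\end{theorem}

\begin{proof}
The continuous function $G(v;q)-v$ is positive just to the right of $1/2$ by Theorem \ref{th:main}, and negative at $v=1$ by \eqref{eq:odd}. So it has a zero $v_+$ in between. By \eqref{eq:odd}, $1-v_+$ is also a fixed point.
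\end{proof}

\subsection{The full bifurcation diagram}

The proof of the main theorem is complete. We now use \eqref{eq:h} to show that stability is lost only once, and to count the fixed points.

\begin{theorem}\label{th:pitch}
Under \eqref{eq:ass}, $G'(v^*;q)$ is strictly increasing in $q$ and equals $1$ at a unique $q_c>0$. For $q\le q_c$, the only fixed point of $G$ is $v^*$. For $q>q_c$ there are exactly three, namely $v^*$, $v_+(q)\in(1/2,1)$ and $v_-(q)=1-v_+(q)$. The last two satisfy $0<G'(v_\pm;q)<1$, depend continuously on $q$, and tend to $v^*$ as $q\downarrow q_c$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Monotonicity of $h_c(\theta)/c$.}
We claim that, for $c>0$,
\[
\frac{h_c(\theta)}c=\frac1{cZ_c(\theta)}+2H_c(\theta)\big(1-H_c(\theta)\big)
\]
is strictly decreasing in each of $c$ and $|\theta|$. The first term has this property by \eqref{eq:Z}. For the second, take $\theta\ge0$ and write $H_c(1-H_c)=\rho/(1+\rho)^2$ with $\rho=M(c+\theta)/M(c-\theta)$. Since $M$ is increasing, $\rho\ge1$ and $\rho$ increases with $\theta$. Since $\log M$ is convex by H\"older's inequality, $\rho$ is nondecreasing in $c$. As $\rho/(1+\rho)^2$ decreases on $[1,\infty)$, the claim follows.

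\medskip\noindent\textbf{Step 2: Monotonicity in $q$.}
By \eqref{eq:par} and \eqref{eq:dG},
\[
G'(v^*;q)=\frac{2k^2}{\sigma^2}\Big(\frac1{A_0}-\frac1A\Big)\int_\R\frac{h_c(\kappa\xi)}c\,f_0(\xi)\,d\xi .
\]
As $q$ increases, $A$ strictly increases while $c$ and $\kappa$ decrease. By Step 1, $G'(v^*;q)$ strictly increases. It is continuous, vanishes at $q=0$, and is unbounded by Theorem \ref{th:main}. This gives $q_c$.

\medskip\noindent\textbf{Step 3: Concavity in $v$.}
We use the standard argument that convolution preserves symmetric unimodality \citep{wintner1938}. Let $q>0$, so that $\lambda>0$, and let $n$ be the centered Gaussian density with variance $\kappa^2$. Then $G'(v;q)=2\lambda\,(h_c*n)(s)$ with $s=\lambda(2v-1)$. For $s>0$,
\[
(h_c*n)'(s)=\int_0^\infty\big[h_c(s-z)-h_c(s+z)\big]\,n'(z)\,dz<0,
\]
because $n'(z)<0$ and the bracket is positive by Step 1. Hence $F(v)=G(v;q)-v$ is strictly concave on $[1/2,1]$, with $F(1/2)=0$ and $F(1)<0$.

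\medskip\noindent\textbf{Step 4: Counting.}
If $q=0$, then $G\equiv1/2$. If $0<q\le q_c$, then $F'(1/2)\le0$, so $F$ has no zero in $(1/2,1]$. If $q>q_c$, then $F'(1/2)>0$, so $F$ has exactly one zero $v_+$ there, and $F'(v_+)<0$. Also $G'>0$ by \eqref{eq:dG}. The interval $[0,1/2)$ is covered by \eqref{eq:odd}. The implicit function theorem shows that $v_+$ is continuous for $q>q_c$. Any limit point of $v_+(q)$ as $q\downarrow q_c$ is a fixed point of $G(\cdot\,;q_c)$, and so equals $v^*$.
\end{proof}

\begin{remark}
For $(a,b,r,C,\sigma,T,\ell)=(0.1,\,0.2,\,5,\,500,\,1.5,\,2,\,10)$, \citet{lori2026} report the numerical threshold $13.78$. At this value of $q$, \eqref{eq:par} gives $c\approx12.6$, $\kappa\approx0.146$ and $\lambda\approx0.203$, and a rough quadrature of \eqref{eq:dG} gives $G'(v^*;q)\approx1.00$. This is a consistency check only, and no proof relies on it.
\end{remark}

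\section{Conclusions and Discussion}

In the symmetric one-dimensional game, the self-consistency map is a Gaussian average of one explicit sigmoid. The instability of the even split follows by letting $q\to\infty$ in that formula. The exponent $1/4$ has a simple meaning. For large $q$, an agent ends within a distance of order $q^{-1/4}$ of the anticipated mean, which in turn moves at a rate independent of $q$ as $v$ varies. A change in $v$ of order $q^{-1/4}$ therefore carries a fixed fraction of the population across the origin.

The proofs of Theorems \ref{th:formula}, \ref{th:main} and \ref{th:two} apply unchanged to any even initial density with a finite second moment. The Gaussian shape is needed only for the concavity step in Theorem \ref{th:pitch}. We have not treated asymmetric destinations, more than two choices or higher dimensions, and our results say nothing about the temporal stability of the forward--backward system.

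\end{document}
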